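# The Inner Iteration of the Semidiscrete Decomposition Can Be Nearly as Slow as Exhaustive Search

Claude

*Autonomous unpublished manuscript*

We construct matrices with $n$ columns on which the alternating iteration for the first term of a semidiscrete decomposition takes $3^{n-o(n)}$ steps. No such matrix needs more than $3^n$. The result assumes exact arithmetic, no cap on the number of steps, and a relative improvement tolerance of at most $3^{-n}$. The matrices are square for the cycling, threshold, and singular vector starts of Kolda and O'Leary, and have at most $n\ln n$ rows for their maximum element start. It follows that, as the tolerance $\alpha$ tends to zero, matrices of order $O(\log(1/\alpha))$ can require $\alpha^{-1+o(1)}$ steps.

Categories and Subject Descriptors: G.1.2 [**Numerical Analysis**]: Approximation; F.2.1 [**Analysis of Algorithms and Problem Complexity**]: Numerical Algorithms and Problems

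Additional Key Words and Phrases: Semidiscrete Decomposition, Alternating Maximization, Local Search, Lower Bounds

## 1. INTRODUCTION

The semidiscrete decomposition (SDD) of O'Leary and Peleg [1983] builds an approximation to a matrix from terms $dxy^T$, where $x$ and $y$ have entries in $\mathcal S=\{-1,0,1\}$. The best single term can be found by trying all $3^n$ vectors $y$ and optimizing $x$ for each. To avoid this cost, Kolda and O'Leary [2000] optimize $x$ and $y$ in turn. They show that this inner loop is finite, and in their experiments it averages fewer than nine iterations.

We show that the bound implicit in their finiteness argument has the correct exponential rate. When run to convergence, the loop can take $3^{n-o(n)}$ iterations from each of the four starts that they analyze. Three of the starts are handled with square matrices and the fourth with slightly tall ones.

We know of no earlier superpolynomial lower bound for this loop. The closest results concern symmetric networks of $n$ two-state threshold units. Their synchronous dynamics can have transients of length $2^{n/3}$ [Goles and Olivos 1981; Goles and Martínez 1989], and correspond to the $\pm1$ alternation used by Riasanovsky and El Kazdadi [2024]. Sequential updates can also take exponential time [Haken and Luby 1988; Michel and Scott 2024]. Those runs visit an exponentially small fraction of the states. They also use fixed thresholds, whereas the SDD chooses a new threshold from the whole vector at every step. As we will see, this severely restricts the form of a long run.

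Three ideas in the construction are borrowed: using a counter to drive a symmetric network [Orponen 1996], moving along a level path under a slight bias [Bennett 1982], and selecting a memory cell by coincident row and column signals [Forrester 1951].

The results are stated in §2. A counter is described in §3 and turned into a matrix in §4 and §5. The starts are treated in §6.

## 2. THE INNER ITERATION

### 2.1 Responses and Starts

Vector norms are Euclidean. Given a nonzero $s\in\mathbb R^m$, the *value* of a nonzero $x\in\mathcal S^m$ is $x^Ts/\|x\|$. A *response* to $s$ is a vector of largest value, and its *multiplier* is $d=x^Ts/\|x\|^2$.

Let $A$ be a nonzero $m\times n$ matrix. Iteration $l$ of the inner loop for the first SDD term replaces $x$ by a response to $Ay$, replaces $y$ by a response to $A^Tx$, and computes

$$\beta_l=\frac{(x^TAy)^2}{\|x\|^2\|y\|^2}.$$

(Using the negative of a response would only change signs.) The loop stops after the first $l>1$ with $\beta_l\le(1+\alpha_{\min})\beta_{l-1}$, where $\alpha_{\min}\ge0$ is the tolerance. We assume exact arithmetic and omit the optional cap $l_{\max}$ on $l$.

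Number the columns in the order in which the cycling rules try them. The four starts of Kolda and O'Leary [2000] are then as follows.

(1) MAX: $y=e_j$, where column $j$ contains an entry of largest magnitude.

(2) CYC: $y=e_1$.

(3) THR: $y=e_j$ for the first $j$ with $\|Ae_j\|^2\ge\|A\|_F^2/n$.

(4) SVD: $y\in\mathcal S^n$ is chosen so that $y/\|y\|$ is nearest to the leading right singular vector.

The first part of the next lemma is a form of the sorting rule of O'Leary and Peleg [1983].

LEMMA 1. *Let $x$ be a response to $s\in\mathbb R^m$, with value $v$ and multiplier $d$.*

*(a) We have $x_i=\operatorname{sign}(s_i)$ if $|s_i|>d/2$, and $x_i=0$ otherwise. Also $d\ge v/\sqrt m$.*

*(b) For every nonzero $u\in\mathcal S^m$, $\min\{1,|d-1|\}\le2\|s-u\|/\|u\|$.*

PROOF. Since $\|s-dx\|^2=\|s\|^2-v^2$, the point $dx$ is nearest to $s$ among multiples of vectors in $\mathcal S^m$. This gives the rule in (a) unless some $|s_i|=d/2$. In that case, switching $x_i$ between $0$ and $\operatorname{sign}(s_i)$ would give another nearest point with the same $d$. This is impossible, because $d$ is the mean of the $|s_j|$ over the support, and inserting or deleting $d/2$ changes that mean. Also $d=v/\|x\|\ge v/\sqrt m$.

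For (b), we have $\|dx-u\|\le2\|s-u\|$, while $|dx_i-u_i|\ge\min\{1,|d-1|\}$ whenever $u_i\ne0$. □

### 2.2 The Number of Iterations

The upper bounds are elementary.

THEOREM 1. *The loop performs at most $3^{\min\{m,n\}}$ iterations. If $\alpha_{\min}>0$ and the start is MAX, THR, or SVD, it performs at most $2+\ln(m^2n)/\ln(1+\alpha_{\min})$.*

PROOF. Before the last iteration, $\beta_l$ increases strictly. Among these iterations, a pair $\pm x$ can occur only once. A pair $\pm y$ can occur at most twice, because the iteration after its first occurrence reaches or exceeds the best objective available for that $y$. This proves the first bound.

Each of the three starts gives $\|Ay\|^2/\|y\|^2\ge\|A\|_F^2/(mn)$. For SVD, this holds because $y/\|y\|$ has inner product at least $n^{-1/2}$ with the singular vector. Comparing $x$ with the best coordinate vector gives $\beta_1\ge\|A\|_F^2/(m^2n)$. Since $\beta_l\le\|A\|_F^2$, the second bound follows. □

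Our main result matches the exponents in both bounds.

THEOREM 2. *Fix $0<\varepsilon<1$. For all sufficiently large $n$, there is an $n\times n$ matrix on which the loop, started by CYC, THR, or SVD, performs at least $3^{(1-\varepsilon)n}$ iterations whenever $0\le\alpha_{\min}\le3^{-n}$. There is also an $m\times n$ matrix with $n\le m\le n\ln n$ on which this holds for all four starts. Both statements hold however ties are broken.*

Taking $n=\lfloor\log_3(1/\alpha_{\min})\rfloor$ gives the following consequence of the two theorems.

COROLLARY 1. *For the THR or SVD start, the largest number of iterations on square matrices of order $\lfloor\log_3(1/\alpha_{\min})\rfloor$ is $\alpha_{\min}^{-1+o(1)}$ as $\alpha_{\min}\to0$.*

The next lemma explains the shape of the construction. Call two vectors *nested* if one is obtained from the other by setting entries to zero.

LEMMA 2. *Let $x'$ be a response to $s\in\mathbb R^m$ with value $v'$, and let $x$ have value $v$. If they are not nested, then $v\le(1-1/(4m^2))v'$.*

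PROOF. If $x_i=-x_i'\ne0$, then $|s_i|>v'/(2\sqrt m)$, so reversing $x_i$ raises the value of $x$ by at least $v'/m$. Otherwise, suppose the vectors share $a$ nonzeros and have $p,p'\ge1$ further nonzeros, respectively. Comparing $x'$ with their intersection and union gives

$$v\sqrt{a+p}+v'\sqrt{a+p'}\le v'\left(\sqrt a+\sqrt{a+p+p'}\right).$$

The second derivative of the square root shows that

$$\sqrt{a+p}+\sqrt{a+p'}-\sqrt a-\sqrt{a+p+p'}\ge\frac1{4m^{3/2}},$$

and the claim follows. □

Thus, on a square matrix with the MAX, THR, or SVD start, all but $O(n^2\log n)$ updates only add nonzeros or only delete them. In a long run the support sizes must oscillate. The matrix has to cancel the resulting changes in $\|x\|\|y\|$ to exponential accuracy.

## 3. A COUNTER

The construction has three parameters, chosen in this order: a multiple $b$ of three with $b\ge10^6$, a small $\lambda>0$, and an integer $k\to\infty$. Constants in $O(\lambda)$ and $O(\lambda^2)$ depend only on $b$. Other implied constants may also depend on $\lambda$. All estimates are uniform along the run defined below.

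### 3.1 Codewords and Rules

Among $b\times b$ arrays over $\mathcal S$, the most frequent number of nonzeros is $2b^2/3$. Hence there is a set of at least $3^{b^2}/((b^2+1)(2b+1)^{2b})$ arrays with this many nonzeros and with identical row and column sums. A *codeword* is an array

$$\begin{bmatrix}U_1&-U_2\\-U_3&U_4\end{bmatrix}$$

with $U_1,\dots,U_4$ in this set. It has $B=4b^2$ entries, of which $2B/3$ are nonzero, and all its row and column sums vanish.

Number the entries of an array $C$ and put $\ell(C)=\sum_{i=1}^B3^iC(i)$ and $K=3^{B+1}$. The values of $\ell$ on distinct codewords differ by at least $3$ and at most $K-3$. List the codewords as $C_0,\dots,C_q$ in increasing order of $\ell$. Then

$$\log_3q=B-O(b\log b).\tag{1}$$

The counter has cells $0,\dots,k$ and a head with two modes. Cell $i$ stores the symbol $a$ as the *block* $D_i=C_a$. Initially cell $0$ holds $0$, every other cell holds $1$, and the head is at cell $1$ in mode up.

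Table 1. Rules of the counter.

| Mode | Read | Write | Move | New mode |
|---|---|---|---|---|
| up | $a$, for $1\le a<q$ | $a+1$ | $-1$ | down |
| up | $q$ | $1$ | $+1$ | up |
| down | $1$ | $1$ | $-1$ | down |
| down | $0$ | $0$ | $+1$ | up |

Under the rules of Table 1, cells $1,\dots,k$ count through all $q^k$ digit strings. We stop after the last increment, so the head never leaves the cells.

### 3.2 The Control Graph

We divide the moves into small steps along a directed graph $\Gamma$ that does not depend on $k$. Each vertex $\tau$ has a *phase*, which determines its *level* $\nu_\tau$ and a number $\psi_\tau$ by Table 2.

Table 2. Phases.

| Phase | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Possible next phases | 2 | 3, 6 | 4 | 5 | 1 | 1 |
| $\nu$ | 1 | 3 | 3 | 2 | 1 | 2 |
| $\psi$ | $-1/2$ | $7/2$ | $11/2$ | $1/2$ | $3/2$ | $5/2$ |

For each mode and each residue modulo three of the head position, $\Gamma$ has a path with phases $1,2,6,1,2,6,\dots,1,2$, called a *spine*.

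For each rule, with its particular symbol, and each residue, $\Gamma$ has a path called a *routine*. It leaves the corresponding spine at a *test vertex* of phase 2. Its interior vertices have phases $3,4,5$, followed by one or more groups $1,2,3,4,5$. It ends at an *entry vertex* of phase 1 on the spine for the new mode and residue.

Different routines use different test vertices and different entry vertices. Each spine begins at an entry vertex and ends at a test vertex. Its entry vertices all precede its test vertices, and the latter occur in increasing order of the symbol read.

Let $V$ be the vertex set, and let $\mathcal N(\tau)$ be the set of neighbors of $\tau$, ignoring direction. Every undirected cycle contains a whole routine, so it has at least nine edges. Table 2 shows that the neighbors of a vertex have distinct levels, and that

$$\nu_\sigma\nu_\tau=\psi_\sigma+\psi_\tau\qquad\text{on every edge }\sigma\tau.\tag{2}$$

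Identity (2) will cancel the oscillation in the support sizes.

### 3.3 States

Besides its block, cell $i$ has six *flags* $H_i,T_i,F_i^\pm,G_i^\pm\in\{0,1\}$. The blocks and flags together form the *memory* $w$. A *state* is a triple $(\tau,j,w)$, where $j$ is the head position.

On a spine, all blocks are codewords and only the flag $H_j$ is on. The first edge of a routine turns $T_j$ on, and the second turns it off. Each later group of five vertices executes an instruction $[X;Y]$. The coordinates in $X$ become nonzero on its edge $1\to2$, and those in $Y$ become zero on its edge $3\to4$. No other edge changes the memory.

A routine first converts the codeword read into the codeword written, by changes of $\pm1$ in single entries. Both words have sum zero, so we can alternate increases and decreases and keep the block sum in $\{0,1\}$. For an entry $\xi$ and $e=\pm1$, the instructions are

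$$\begin{aligned}
\xi:0\to e&:\qquad[G_j^e;\ \emptyset],\quad[F_j^e,\xi;\ F_j^e,G_j^e],\\
\xi:e\to0&:\qquad[F_j^e,G_j^e;\ F_j^e,\xi],\quad[\emptyset;\ G_j^e].
\end{aligned}$$

The last instruction of the routine is $[H_{j\pm1};H_j]$. We regard the head position as changing on its edge $2\to3$.

The *run* starts at the first vertex of the appropriate spine and follows the counter, always leaving a spine by the routine that matches the symbol under the head. It has $L\ge q^k$ steps.

Given a state of the run at $\tau$ and a vertex $\sigma\in\mathcal N(\tau)$, the *adjacent state* at $\sigma$ is obtained by applying or undoing the change on that edge. The predecessor and successor in the run are adjacent states. Any other adjacent state has the current memory, except for a *false exit*, which enters a nonmatching routine and turns $T_j$ on.

Put $J=2B(k+1)/3$. The following properties can be read from the instructions and Table 2.

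(S1) The memories adjacent to a given state are nested, with supports nondecreasing in the level.

(S2) The vertex $\tau$ determines $j\bmod3$ and the flags that are on, relative to $j$. Block $j$ is a codeword or an array determined by $\tau$, and all other blocks are codewords. In particular, $\|w\|^2=J+O(1)$, and this number is the same for all states at $\tau$.

(S3) If one of two adjacent states has head position $j$, then the other has $H_j=1$ and $H_i=0$ for $|i-j|>1$.

## 4. A MATRIX WITH EXACT TIES

We now represent states by vectors. We build a symmetric matrix for which the responses at each state of the run are its adjacent states.

Put $\rho_\tau=1+\lambda\nu_\tau$. For neighbors $\sigma,\sigma'$ of $\tau$ that are consecutive in increasing order of level, define

$$\theta_{\sigma\sigma'}=\frac{\rho_\tau}{\rho_\sigma+\rho_{\sigma'}}=\frac12+O(\lambda).$$

Relative to a state at $\tau$, a coordinate is *common* if it is nonzero in every adjacent state, and *absent* if it is zero in every one. Otherwise it belongs to the *layer* $(\sigma,\sigma')$ for which it is zero at $\sigma$ and nonzero at $\sigma'$. Let $\chi_i$ be its nonzero value, when it has one. A vector $s$ *fits* the state with margin $\delta$ if

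$$\chi_is_i\ge\tfrac12+\delta\ \ \text{(common)},\qquad|s_i|\le\tfrac12-\delta\ \ \text{(absent)},\qquad\chi_is_i=\theta_{\sigma\sigma'}\ \ \text{(layer }(\sigma,\sigma')\text{)}.$$

### 4.1 Memory Coordinates

Let $D$ denote the vector of blocks, extended by zeros in all other coordinates.

LEMMA 3. *There are a symmetric matrix $W$ with $\|W\|_2=O(1)$ and vectors $h_\tau$ with entries in $[-1,1]$ such that, at every state $(\tau,j,w)$ of the run, the following hold with $s=Ww+h_\tau$.*

*(a) The vector $s$ fits the state with margin $1/200$.*

*(b) We have $\|s-D\|^2\le J/b$, $D^Ts=J+O(1)$, and $h_\sigma^Tw=O(1)$ for every $\sigma\in V$.*

*(c) For an adjacent state $(\sigma,j',w')$, the number $w'^TWw+h_\tau^Tw'+h_\sigma^Tw$ is $J+O(1)$ and is the same for all occurrences of the edge $\sigma\tau$.*

PROOF. Put $\delta=1/200$ and $\kappa=2\delta$. Take $\lambda$ small enough that every $\theta$ is within $\delta$ of $1/2$. Let $W$ be the identity on the block coordinates, with these further symmetric entries:

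- $1/8$ between $H_i$ and each of $H_{i-1},H_i,H_{i+1},T_i,F_i^\pm,G_i^\pm$;
- $e\kappa$ between $G_i^e$ and each entry of block $i$;
- $-2e\kappa$ between $F_i^e$ and each entry of block $i$.

Its absolute row sums are bounded. Set $h_\tau=0$ if the run never visits $\tau$. Otherwise define $h_\tau$ as follows.

*Flags.* Divide the flags into eight classes: the $H_i$ according to $i\bmod3$, and one class for each of the other five names. Call a flag *live* if it is not absent. A class has at most one live flag. If it has one, then $Ww$ lies in $[1/10,3/8]$ at that flag and vanishes on the rest of the class. To verify this, there are three cases.

- A live flag other than a head flag lies in cell $j$ and occurs only when $H_j$ is the sole head flag on. Its entry is within $2\kappa$ of $1/8$. All other cells have block sum zero and head flag off.
- If $H_j$ is the sole head flag on, the entries at $H_{j-1},H_j,H_{j+1}$ lie in $[1/8,3/8]$, and those at the other head flags vanish.
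- If two head flags are on, they are the live ones. Each has entry $1/4$, and the rest of its class has entry zero.

On a class with a live flag, let $h_\tau$ be the constant that makes $s$ at that flag equal to $1/2+\delta$ or to $\theta$, as required. On the rest of the class, $s$ then lies in $[0,1/2-\delta]$. On a class with no live flag, the entries of $Ww$ have magnitude below $1/4$, and we set $h_\tau=0$.

*Blocks.* The flags shift the entries of block $j$ in $Ww$ by $0$ or $\pm\kappa$, and do not affect the other blocks. At most one edge at $\tau$ changes a block entry. If none does, set $h_\tau=0$ on the blocks.

Otherwise an entry $\xi$ changes between $0$ and $e$, and it lies in a layer. At the end of the edge where $\xi=0$, the flag $G_j^e$ is on and $F_j^e$ is off. At the other end both are on. Thus $(Ww)_\xi$ is $e\kappa$ or $e(1-\kappa)$, and $\zeta=e\theta-(Ww)_\xi$ satisfies $|\zeta|\le1/2-\delta$.

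In every block, let $h_\tau$ be $\zeta/2$ times the sum of the indicators of the row and the column of $\xi$. Then $s_\xi=e\theta$. Every other block entry of $s$ differs from its current value by at most $\max\{|\zeta|,|\zeta|/2+\kappa\}\le1/2-\delta$. By (S2), all these choices depend only on $\tau$. This proves (a).

Each cell other than $j$ contributes at most $b+6$ to $\|s-D\|^2$, and cell $j$ contributes $O(1)$. Since $J=8b^2(k+1)/3$, the first bound in (b) follows. Finally, all codewords have the same norm, have sum zero, and are orthogonal to the block part of every $h_\sigma$. With (S2), this gives the rest of (b) and (c). □

### 4.2 Control Coordinates

The vertex $\tau$ must also be stored in vectors that are nested over each neighborhood. Order $V$ by the transitive closure of the following relation: $\sigma\prec\sigma'$ if they have a common neighbor and $\nu_\sigma<\nu_{\sigma'}$. Each $\mathcal N(\tau)$ is a chain.

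No vertex outside $\mathcal N(\tau)$ lies between two of its members. Indeed, the three vertices would have levels $1,2,3$, so each pair would have a common neighbor. There are no cycles of length at most six, so these common neighbors would all equal $\tau$.

Let $\Omega$ be the family of nonempty upward closed subsets of $V$. Say that $\omega\in\Omega$ *splits* $\mathcal N(\tau)$ if it contains some but not all of it. Then $\sigma\notin\omega$ and $\sigma'\in\omega$ for exactly one consecutive pair $\sigma,\sigma'$.

LEMMA 4. *There is $\delta'>0$, depending only on $\Gamma$, with the following property. For all small $\lambda$, there are positive masses $\mu(\omega)=O(\lambda)$ and positive numbers $\phi_\tau(\omega)$, bounded independently of $\lambda$, such that:*

*(a) $\sum_{\omega\ni\tau}\mu(\omega)=\rho_\tau^2-1$.*

*(b) The number $\phi_\tau(\omega)$ is at least $1/2+\delta'$ if $\omega\supseteq\mathcal N(\tau)$, is at most $1/2-\delta'$ if $\omega\cap\mathcal N(\tau)=\emptyset$, and equals $\theta_{\sigma\sigma'}$ if $\omega$ splits $\mathcal N(\tau)$ at $\sigma,\sigma'$.*

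*(c) The array $\gamma^0_{\sigma\tau}=\sum_{\omega\ni\sigma}\mu(\omega)\phi_\tau(\omega)$ is symmetric and equals $\rho_\sigma\rho_\tau-1$ on edges.*

PROOF. We use two facts about a finite ordered set. First, the indicators of the principal upward closed sets form a unitriangular matrix, so they span all functions. Second, a positive, strictly increasing function is a combination of the indicators of all nonempty upward closed sets with every coefficient positive. To see this, subtract a small multiple of the sum of these indicators and expand the remainder in its superlevel sets. Both facts also hold with the order reversed.

Write $\nu=\sum_\omega\mu_0(\omega)\mathbf 1_\omega$ and $\nu^2=\sum_\omega\mu_1(\omega)\mathbf 1_\omega$ with positive coefficients. Then $\mu=2\lambda\mu_0+\lambda^2\mu_1$ satisfies (a).

Define a symmetric array $\Delta$ to be zero on edges, and on all other pairs put

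$$\Delta(\sigma,\tau)=10+(\nu_\sigma-2)^2+(\nu_\tau-2)^2.$$

Fix $\tau$ and regard $\Delta$ as a function of $\sigma$. Let $X^+$ and $X^-$ be the largest upward closed and downward closed sets disjoint from $\mathcal N(\tau)$. By the observation before the lemma, $X^+\cup X^-=V\setminus\mathcal N(\tau)$. Define $\Delta^\pm$ to be

$$\Delta/2\pm(\nu-2)\ \text{ on }X^+\cap X^-,\qquad\Delta\ \text{ on }X^\pm\setminus X^\mp,\qquad0\ \text{ off }X^\pm.$$

Then $\Delta=\Delta^++\Delta^-$.

The function $\Delta^+$ is positive and strictly increasing on $X^+$. On $X^+\cap X^-$ it increases with the level and lies in $[4,7]$. The set $X^+\setminus X^-$ is upward closed and contains only levels 2 and 3, and there $\Delta^+$ increases with the level and is at least 10. Likewise, $\Delta^-$ is positive and strictly decreasing on $X^-$.

Expand both functions by the second fact, and replace each downward closed indicator by $\mathbf 1_V$ minus the indicator of its complement. This gives

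$$-\Delta(\cdot,\tau)=\sum_\omega p_\tau(\omega)\mathbf 1_\omega,$$

where $p_\tau(\omega)$ is positive if $\mathcal N(\tau)\subseteq\omega\ne V$, negative if $\omega$ misses $\mathcal N(\tau)$, and zero if $\omega$ splits $\mathcal N(\tau)$. Put

$$\phi^0_\tau(\omega)=\frac12+\frac{\eta\,p_\tau(\omega)+\nu_\tau\mathbf 1_{\{\omega=V\}}}{2\mu_0(\omega)}.$$

Fix $\eta>0$ so small that all these numbers are positive and every $\phi_\tau^0(V)>1/2$. The nonsplitting values now lie strictly on the required sides of $1/2$, and

$$\sum_{\omega\ni\sigma}2\mu_0(\omega)\phi^0_\tau(\omega)=\nu_\sigma+\nu_\tau-\eta\Delta(\sigma,\tau).$$

Obtain $\phi_\tau$ from $\phi^0_\tau$ by replacing each splitting value $1/2$ by its $\theta$. The equations

$$\sum_{\omega\ni\sigma}\mu(\omega)\phi_\tau(\omega)=\rho_\sigma\rho_\tau-1-\lambda\eta\Delta(\sigma,\tau)\qquad(\sigma\in V)\tag{3}$$

then hold with error $O(\lambda^2)$. The error is constant on $\mathcal N(\tau)$, because between consecutive neighbors both sides change by

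$$\theta_{\sigma\sigma'}(\rho_{\sigma'}^2-\rho_\sigma^2)=\rho_\tau(\rho_{\sigma'}-\rho_\sigma).$$

By the first fact, applied to $X^+$ and $X^-$, the nonsplitting indicators span all functions constant on $\mathcal N(\tau)$. Since $\mu\ge2\lambda\mu_0$, changes of $O(\lambda)$ in the nonsplitting values make (3) exact. For small $\lambda$, this proves (b) and (c). □

### 4.3 Assembly

Put $r=\lfloor\sqrt J\rfloor$, $r'=\lfloor\lambda\sqrt J\rfloor$, and $r_\tau=r+r'\nu_\tau$, so that $r_\tau=\rho_\tau\sqrt J+O(1)$.

For each $\omega\in\Omega$, introduce a group of $\mu(\omega)J+O(\sqrt J)$ *control coordinates*. Let $c_\tau$ be one on the groups with $\tau\in\omega$ and zero on the others. We represent a state by $z=(w,c_\tau)$. The group sizes can be chosen so that

$$\|z\|=r_\tau\quad\text{exactly}.$$

Indeed, by (S2) and Lemma 4(a), rounding the numbers $\mu(\omega)J$ leaves an integer error $O(\sqrt J)$ in $\|z\|^2$ that depends only on $\tau$. We remove these errors by adjusting the groups of the principal upward closed sets, whose incidence matrix is unitriangular.

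The Gram matrix of the $c_\tau$, divided by $J$, has a nonsingular limit. Hence there are dual vectors $c_\tau^*$ with entries $O(1/J)$, for which $c_\sigma^Tc_\tau^*$ is one if $\sigma=\tau$ and zero otherwise. Regard $\phi_\tau$ as a vector constant on each group, and define

$$R_0=\begin{bmatrix}W&E\\E^T&M\end{bmatrix},\qquad E=\sum_\tau h_\tau c_\tau^{*T},$$

$$M=\sum_\tau\left(\phi_\tau c_\tau^{*T}+c_\tau^*\phi_\tau^T\right)-\sum_{\sigma,\tau}\gamma_{\sigma\tau}c_\sigma^*c_\tau^{*T},$$

with a symmetric array $\gamma$ to be chosen. For a state $z$ of the run at $\tau$ and an adjacent state $z'$ at $\sigma$,

$$z'^TR_0z=\left(w'^TWw+h_\tau^Tw'+h_\sigma^Tw\right)+c_\sigma^T\phi_\tau+c_\tau^T\phi_\sigma-\gamma_{\sigma\tau}.$$

By Lemma 3(c), we can choose $\gamma$ on these edges so that

$$z'^TR_0z=r_\sigma r_\tau.\tag{4}$$

On all other pairs put $\gamma=J\gamma^0$. Lemmas 3(c) and 4(c) show that $\gamma=J\gamma^0+O(\sqrt J)$ everywhere. It follows that $\|R_0\|_2=O(1)$. The symmetry of $\gamma^0$ and Lemma 3(b) give, entrywise,

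$$R_0z=\left(Ww+h_\tau,\ \phi_\tau+O(J^{-1/2})\right).\tag{5}$$

LEMMA 5. *Let $\lambda$ be small. If $z$ is a state of the run and $\|s-R_0z\|_\infty=o(1)$, then for large $k$ every response to $s$ is a state adjacent to $z$.*

PROOF. Let $z$ be at $\tau$, and let $x$ be a response with multiplier $d$. There are $O(\lambda)J$ control coordinates, so (5) and Lemma 3(b) give $\|s-D\|^2\le2J/b$. Since $\|D\|^2\ge J/2$, Lemma 1(b) gives $|d-1|\le4/\sqrt b\le1/250$.

By Lemmas 1(a) and 3(a), $x$ agrees with the adjacent states on all common and absent memory coordinates. Its memory part therefore differs from $D$ in $O(1)$ places. Consequently both $x^Ts$ and $\|x\|^2$ are $(1+O(\lambda))J$, and $d=1+O(\lambda)$. For small $\lambda$, Lemma 4(b) now gives agreement on the common and absent control coordinates too.

Suppose the lemma fails along a sequence of values of $k$. Pass to a subsequence on which $\tau$ is fixed and $d$ converges. If the limit of $d/2$ is none of the numbers $\theta_{\sigma\sigma'}$, then $x$ eventually contains exactly the layers with $\theta>d/2$. These numbers decrease with the level, so $x$ is an adjacent state.

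Thus $d/2\to\theta=\theta_{\sigma\sigma'}$ for some layer. Let $z'$ be the adjacent state at $\sigma$. The vectors $x$ and $z'$ differ only in this layer, where $2d|s_i|-d^2=o(1)$. By (4),

$$\begin{aligned}
\frac{(x^Ts)^2}{\|x\|^2}&=2d\,x^Ts-d^2\|x\|^2\\
&=2d\,z'^Ts-d^2\|z'\|^2+o(J)\\
&=J\left(\rho_\tau^2-(\rho_\tau-2\theta\rho_\sigma)^2\right)+o(J).
\end{aligned}$$

The squared value of $z'$ is $J\rho_\tau^2+o(J)$. Since $\rho_\sigma\ne\rho_{\sigma'}$, we have $2\theta\rho_\sigma\ne\rho_\tau$. So $z'$ is better than $x$, a contradiction. □

## 5. BREAKING THE TIES

By (4), all adjacent states have the same value. We perturb $R_0$ so that the successor wins. Let $U(z)=\sum_iK^i\ell(D_i)$, a linear function of $z$.

LEMMA 6. *There are $f:V\to\mathbb R$ and $c>0$, depending only on $b$, for which $\Phi(z)=U(z)+K^jf(\tau)$ has the following property. At a nonfinal state of the run with head position $j$, the successor exceeds every other adjacent state in $\Phi$ by at least $cK^j$, except possibly a false exit.*

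PROOF. Start with $f=1$ on the up spines and $f=-1$ on the down spines. Executing a routine from position $j$ changes $\Phi$ by $K^j$ times

$$\ell(C_{a+1})-\ell(C_a)-1-\frac1K,\qquad\ell(C_1)-\ell(C_q)+K-1,\qquad1-\frac1K,\qquad K+1$$

for the four rows of Table 1. All four numbers are positive. The changes in $U$ within a routine, in units of $K^j$, are determined by the routine. We can therefore choose $f$ on its interior so that $\Phi$ rises in equal steps.

Now add to $f$ a small, strictly increasing function along each spine. Then $\Phi$ increases along every directed edge, and at a test vertex it increases more on the routine edge than on the spine edge. The graph is finite, so a suitable $c$ exists. □

THEOREM 3. *Fix $b$ and a sufficiently small $\lambda$. For all large $k$, there is a symmetric matrix $R$ of order $N$, with*

$$(B+6)(k+1)\le N\le(B+7)(k+1),\qquad\|R\|_2=O(1),$$

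*and there are $z_0,\dots,z_L\in\mathcal S^N$, with $L\ge q^k$ and $\|z_t\|^2\ge N/2$, such that $z_{t+1}$ is the unique response to $Rz_t$ for $t<L$. The numbers*

$$v_t=\frac{z_{t+1}^TRz_t}{\|z_{t+1}\|\|z_t\|}$$

*satisfy $v_t=1+o(1)$ and $v_t-v_{t-1}\ge3^{-N}$.*

PROOF. Let the $z_t$ be the states of the run. For small $\lambda$ there are at most $k$ control coordinates, which gives the bounds on $N$ and $\|z_t\|^2$.

For a vector $u$, let $[u]_\tau$ be the inner product of its control part with $c_\tau^*$. Define

$$\Psi_\tau=\tfrac12r^2+rr'\nu_\tau+r'^2\psi_\tau,\qquad\Psi(u)=\sum_\tau\Psi_\tau[u]_\tau.$$

Then $\Psi_\tau=(1/2+O(\lambda))J$, and (2) gives

$$\Psi_\sigma+\Psi_\tau=r_\sigma r_\tau\qquad\text{on every edge}.\tag{6}$$

Let $j_\tau$ be the residue of the head position at $\tau$. Put $\ell_\tau=\ell(C_a)$ if $\tau$ is the test vertex or the second interior vertex of a routine that reads $a$, and put $\ell_\tau=0$ otherwise. Define the bilinear forms

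$$\begin{aligned}
Q(u,u')&=\sum_\tau f(\tau)[u]_\tau\sum_{i\equiv j_\tau\ (\mathrm{mod}\ 3)}K^iH_i(u'),\\
Z(u,u')&=\sum_iT_i(u')\Big(\ell(D_i(u))-\sum_\tau\ell_\tau[u]_\tau\Big),\\
u^TPu'&=\Psi(u)U(u')+\tfrac12J\,Q(u,u')-J^2K^kZ(u,u').
\end{aligned}$$

Set $R=R_0+\epsilon_k(P+P^T)$, where $\epsilon_k=J^{-4}K^{-k}$. The entries of $R-R_0$ are $O(J^{-2})$. Hence $\|R\|_2=O(1)$, and by Lemma 5 every response to $Rz_t$ is an adjacent state.

Let $z$ be a state of the run at $\tau$ with head position $j$, and let $z'$ be adjacent at $\sigma$. By (6),

$$\frac{\Psi_\tau U(z')+\Psi_\sigma U(z)}{r_\sigma r_\tau}=\frac{U(z)+U(z')}2+\frac{\Psi_\tau-\Psi_\sigma}{2r_\sigma r_\tau}\big(U(z')-U(z)\big).$$

The last term is $O(\lambda)K^j$. In particular, the much larger contributions of the cells above $j$ produce no error. By (S3), $Q(z,z')=K^jf(\tau)$, and the corresponding formula holds for $Q(z',z)$. Unless $z'$ is a false exit, $Z(z,z')=Z(z',z)=0$, and so

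$$\frac{z'^TRz}{r_\sigma r_\tau}=1+\epsilon_k\left(\frac{\Phi(z)+\Phi(z')}2+O(\lambda)K^j\right).\tag{7}$$

At a false exit, the symbol under the head exceeds the symbol tested, because tests occur in increasing order. Thus $Z(z,z')\ge3$ and $Z(z',z)=0$. This subtracts at least $JK^k$ from the parenthesis in (7), whose other terms are $O(K^k)$. A false exit therefore loses to the successor.

For small $\lambda$, Lemma 6 shows that the successor beats every remaining adjacent state in (7) by at least $c\epsilon_k/4$. It is therefore the unique response. Comparing it with the predecessor and using the symmetry of $R$ gives $v_t-v_{t-1}\ge c\epsilon_k/4$. This exceeds $3^{-N}$ for large $k$, since $K^k\le3^{N-5k}$. Finally, (7) gives $v_t=1+o(1)$. □

## 6. INITIALIZATION

It remains to lead the four starts into the run. We use a first column whose norm is large but whose responses have small value.

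PROOF OF THEOREM 2. By (1), we can choose $b$ so that $\log_3q\ge(1-\varepsilon/2)(B+8)$. Apply Theorem 3 with $k=\lfloor n/(B+8)\rfloor$. Put $\Lambda=\ln N$ and

$$t_1=\Lambda^{-1/4},\qquad t_2=\Lambda^{-1/5},\qquad t_3=\Lambda^{-1/6},\qquad p=\lceil N\Lambda^{-1/7}\rceil.$$

Take $g=1$ for the square matrix and $g=\lceil\Lambda^{2/3}\rceil$ for the tall one. A tilde denotes $g$ copies stacked vertically. Let $u\in\mathbb R^{gp}$ have entries $u_i=t_1/\sqrt i$, and define

$$A=\begin{bmatrix}u&\dfrac{t_2}{p\sqrt g}\mathbf 1\mathbf 1^T&0\\[2mm]0&\dfrac{t_3}{p\sqrt g}\tilde z_0\mathbf 1^T&\dfrac1{\sqrt g}\tilde R\end{bmatrix}.$$

The column blocks have sizes $1,p,N$, and the row blocks have sizes $gp,gN$. For large $n$ we have $1+p+N\le n$. We pad with zero rows and columns to reach the stated dimensions. These never enter a response, so we ignore them.

*The starts.* We have $\|u\|^2\ge t_1^2\ln p\to\infty$, while the rest of $A$ has spectral norm $O(1)$. The first column therefore has the largest norm and passes the THR test. The leading right singular vector is $\pm e_1+o(1)$, so SVD chooses $\pm e_1$. CYC chooses $e_1$ by definition. In the tall case, all entries outside the first column are $O(g^{-1/2})=o(t_1)$, so MAX also chooses $e_1$.

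*Iteration 1.* By Lemma 1(a), a response to $Ae_1$ is the indicator of the first $i$ rows, for some $i\le gp$. Its threshold satisfies

$$\frac d2\le\frac{t_1(2\sqrt i-1)}{2i}<\frac{t_1}{\sqrt{i+1}}.$$

This forces $i=gp$. Then $A^Tx=t_2\sqrt g\,(h,\mathbf 1,0)$, where $1<h=o(\sqrt p)$. The only possible responses are $(1,0,0)$ and $(1,\mathbf 1,0)$, and the second has the larger value. Thus $y=(1,\mathbf 1,0)$ and $\beta_1=O(t_2^2)=o(1)$.

*Iteration 2.* The lower part of $\sqrt g\,Ay/t_3$ is $\tilde z_0$. Its upper part has entries

$$\frac{t_1\sqrt g}{t_3\sqrt i}+\frac{t_2}{t_3}$$

and squared norm $o(gN)$. Lemma 1(b) gives $d=1+o(1)$. Hence any response $x$ has lower part $\tilde z_0$, and its upper part selects the first $i_0=o(g)$ rows.

Since $t_3N/p\to0$, the vector $A^Tx/\sqrt g$ has entries $o(1)$ in its first two blocks, and its last block is $Rz_0$. The best value is at least $v_0\sqrt{N/2}$, and there are at most $2N$ coordinates. Lemma 1(a) therefore gives $d\ge1/2-o(1)$. The response vanishes on the first two blocks, so it is $y=(0,0,z_1)$. Moreover, $1-o(1)\le\beta_2\le v_0^2$.

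*Later iterations.* If $y=(0,0,z_t)$, then $Ay$ has zero upper part, and its lower part consists of $g$ copies of $Rz_t/\sqrt g$. Lemma 1(a) treats equal entries alike, so the response is $x=(0,\tilde z_{t+1})$. The argument of the preceding paragraph then gives $y=(0,0,z_{t+2})$.

Thus $\beta_l=v_{2l-4}^2$ whenever $l\ge3$ and $2l-3\le L$. By Theorem 3, every relative improvement up to this point exceeds $3^{-N}\ge3^{-n}$, so the stopping test is never met. For large $n$, the loop performs at least $L/2\ge q^k/2\ge3^{(1-\varepsilon)n}$ iterations. □

## 7. CONCLUSIONS

With no iteration cap and a tolerance of at most $3^{-n}$, the worst-case length of the SDD inner loop has the same exponential rate as exhaustive search over $y$. No bound $O(c^n)$ with $c<3$ holds for any of the four starts, even with a polynomial factor in the number of rows. The weighted and tensor SDD algorithms contain this loop as the cases of unit weights and order two, so they inherit the lower bound.

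The examples are asymptotic, with very large constants, and they do not conflict with the short runs seen in practice. They show that a guarantee of speed must rely on the stopping parameters or on assumptions about the matrix. We have not determined whether the base three is attained by MAX on square matrices.
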